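# EXISTENCE AND DUALITY IN SHAPE CONSTRAINED DENSITY ESTIMATION VIA YOUNG'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape constrained Rényi density estimates are defined by a convex program. We give a short proof, for every Rényi exponent, of a corrected form of the existence and uniqueness theorem of Koenker and Mizera (2018) for this program. When the support of the dominating measure contains the data, Young's inequality, applied to a function with two values, makes the objective grow at least linearly. Existence then follows from Fatou's lemma, and the same bound yields equality of the primal and dual values. For measures of full support, the solution is unique among polyhedral functions with vertices at the data.

As printed, for arbitrary measures and integrands, the theorem is false. We show that none of our three added conditions can be dropped. Two hold for all Rényi integrands. For exponents $\alpha\le1$, the third identifies exactly the measures for which a solution exists.

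## 1. Introduction

Since Grenander (1956), shape constraints have served to estimate densities without tuning parameters. Log-concave maximum likelihood, studied by Dümbgen and Rufibach (2009) and Cule, Samworth, and Stewart (2010), is a prominent example. Koenker and Mizera (2010, 2018) reached weaker forms of concavity through the problem

$$(P)\qquad \min\Big\{\Phi(g)=\mathbb Qg+\int\psi(g)\,dm\ \Big|\ g\in\mathcal K(X)\Big\}.$$

Here $X_1,\dots,X_n\in\mathbb R^d$ are the data, $\mathbb Qg=n^{-1}\sum_i g(X_i)$, and $\mathcal K(X)$ consists of the continuous convex functions on the convex hull $H$ of the data. The Borel measure $m$ is finite and lives on $H$. The function $\psi:\mathbb R\to(-\infty,+\infty]$ is convex, nonincreasing, and finite on $(0,\infty)$. The dual is the maximum entropy problem

$$(D)\qquad \max\Big\{D(f)=-\int\psi^*(-f)\,dm\ \Big|\ f\in L^1(m),\ \int hf\,dm\le\mathbb Qh\ \text{ for all }h\in\mathcal K(X)\Big\}.$$

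The inequality is oriented so that the fitted variance does not exceed the sample variance, as those authors intend; their printed polar cone has the opposite sign.

The main result of Koenker and Mizera (2018), their Proposition 3, asserts that under a growth condition on $\psi$ the problem $(P)$ has a polyhedral solution, which is unique if $m$ has full support. Their Proposition 2 links it to a solution of $(D)$ by $\hat f=-\psi'(\hat g)$. Both proofs modify those of the 2010 paper. Existence is obtained from the behavior of the objective along rays, with an integrable minorant to justify limits under the integral. The link comes from Fenchel duality between continuous functions and Radon measures, and from Rockafellar's (1971) theory of integral functionals.

When the support of $m$ contains the data, we replace both arguments by one explicit inequality, Proposition 1 below. It uses neither recession directions nor convexity of the objective in the heights at the data, and it leads to duality without any separation theorem in function space. Section 4 treats the remaining measures by a separate compactness argument. Section 5 shows why the printed statement needs correction.

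Several ingredients are borrowed. The reduction to heights at the data is that of Cule, Samworth, and Stewart (2010) and Koenker and Mizera (2010). Shrinking a convex set toward the mode is familiar from log-concave estimation, as in Dümbgen, Samworth, and Schuhmacher (2011). For $\psi(t)=e^{-t}$ and Lebesgue measure, explicit bounds on the heights appear in Chen, Mazumder, and Samworth (2021, Proposition 1). The first-order condition we use is that of Dümbgen and Rufibach (2009, Theorem 2.2) and Han and Wellner (2016, Theorem 2.9).

## 2. Entropies and Young's Inequality

Write
$$E(u)=-\psi^*(-u)=\inf_t\,\{ut+\psi(t)\},$$
so that $D(f)=\int E(f)\,dm$. Since $E(u)\le u+\psi(1)$, this integral exists in $[-\infty,\infty)$ for every integrable $f$. Young's inequality, $\psi(t)\ge E(u)-ut$, is immediate from the definition. For $g\in\mathcal K(X)$ it gives

$$\int\psi(g)\,dm\ \ge\ D(f)-\int gf\,dm.\tag{1}$$

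More precisely, when $D(f)$ is finite,

$$\Phi(g)-D(f)=\Big(\mathbb Qg-\int gf\,dm\Big)+\int\{\psi(g)+fg-E(f)\}\,dm,\tag{2}$$

and the last integrand is nonnegative. Thus $\Phi(g)\ge D(f)$ for feasible $f$. If equality holds, then $g$ and $f$ are optimal, and $g(x)$ minimizes $t\mapsto f(x)t+\psi(t)$ for $m$-almost every $x$.

Koenker and Mizera assume that $\psi(y+\tau x)/\tau$ tends, as $\tau\to\infty$, to $+\infty$ for $x<0$ and to $0$ for $x>0$. For $u>0$ this makes $ut+\psi(t)$ tend to $+\infty$ in both directions. All we retain of their assumption is the consequence

**(G)** $E(u)$ is finite for every $u>0$.

We add two conditions, in which $a$ denotes the left endpoint of the domain of $\psi$.

**(L)** Either $\psi$ is lower semicontinuous, or $\{\psi(a+t)-\psi(a+)\}/t\to-\infty$ as $t\downarrow0$.

**(S)** If $\psi$ is affine on an interval, it is constant there.

All three hold for every Rényi integrand $\psi_\alpha$. With $1/\alpha+1/\beta=1$, these are $\max(-t,0)^\beta/\beta$ for $\alpha>1$, $e^{-t}$ for $\alpha=1$, $-\log t$ for $\alpha=0$, and $-t^\beta/\beta$ for the other $\alpha<1$. In the last two cases $\psi_\alpha=+\infty$ on $(-\infty,0]$. The second alternative in (L) is needed for $\alpha<0$, and the constant piece allowed by (S) is needed for $\alpha>1$.

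## 3. Existence, Uniqueness and the Dual

Let $\Delta$ be the unit simplex of $\mathbb R^n$. For $y\in\mathbb R^n$ and $x\in H$, put

$$g_y(x)=\min\Big\{\lambda\cdot y\ \Big|\ \lambda\in\Delta,\ \sum_i\lambda_iX_i=x\Big\},$$

and let $\mathcal G(X)$ be the set of these functions. The graph of $g_y$ is the lower boundary of the polytope spanned by the points $(X_i,y_i)$, so $g_y$ is a maximum of finitely many affine functions. By Jensen's inequality, it is the largest convex function $g$ with $g(X_i)\le y_i$ for all $i$. The definition also gives $g_{\tau y}=\tau g_y$ for $\tau\ge0$, and $|g_y-g_z|\le\max_i|y_i-z_i|$.

With $\bar y=n^{-1}\sum_i y_i$, define

$$F(y)=\bar y+\int\psi(g_y)\,dm.$$

Then $\Phi(g_y)\le F(y)$. Since $\psi$ is nonincreasing, also $F(y)\le\Phi(g)$ whenever $y_i=g(X_i)$ for all $i$. Hence $F$ and $\Phi$ have the same infimum, and any minimizer $y$ of $F$ gives a solution $g_y$ of $(P)$.

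**Proposition 1.** *Suppose that (G) holds and that every $X_i$ lies in the support of $m$. There is a constant $C$ such that*
$$F(y)\ \ge\ \frac1{4n}\max_i|y_i|-C\qquad\text{for all }y\in\mathbb R^n.$$

The reason is that $\bar y$ gives weight $1/n$ to the largest height, while the function $f$ in (1) may put nearly all its mass near the smallest. The existence and uniqueness theorem follows.

**Proposition 2.** *Suppose that (G) and (L) hold and that every $X_i$ lies in the support of $m$. Then $(P)$ has a solution in $\mathcal G(X)$.*

*If also (S) holds and $m$ is positive on every nonempty relatively open subset of $H$, there is only one solution in $\mathcal G(X)$. If, in addition, $\psi$ is strictly decreasing on its domain, there is only one in $\mathcal K(X)$.*

The relation to the dual comes from differentiating the objective, after smoothing $\psi$ if necessary.

**Proposition 3.** *Let $\hat g$ solve $(P)$.*

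*(a) If $\psi$ is finite and differentiable on $\mathbb R$, then, for any $m$, the function $-\psi'(\hat g)$ solves $(D)$ and $\max D=\Phi(\hat g)$.*

*(b) If (G) and (L) hold and every $X_i$ lies in the support of $m$, then $\sup D=\Phi(\hat g)$.*

*In either case, if $\psi$ has an open domain and is differentiable there, every solution $\hat f$ of $(D)$ equals $-\psi'(\hat g)$ almost everywhere.*

## 4. Measures That Miss the Data

The support condition covers Lebesgue measure when $H$ has interior points, and every quadrature rule that gives positive weight to each data point. For other measures the appropriate condition is the following.

**(M)** $m(H)>0$, and every $h\in\mathcal K(X)$ with $\mathbb Qh\le0$ and $h\ge0$ almost everywhere vanishes almost everywhere.

The support condition implies (M). Indeed, such an $h$ is then nonnegative at the data by continuity, hence zero there, and hence nonpositive on $H$ by convexity.

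**Proposition 4.** *Suppose that (G) and (L) hold. Under (M), the problem $(P)$ has a solution in $\mathcal G(X)$, and the conclusions of Proposition 3 in case (b) hold. Conversely, if $\psi$ is strictly decreasing on its domain and $(P)$ has a solution, then (M) holds.*

For $\alpha\le1$, existence is therefore proved for precisely the measures for which it is true. For $\alpha>1$ we claim only that (M) is sufficient.

It also follows that, for every $\psi_\alpha$ and every finite $m$, any solutions of $(P)$ and $(D)$ satisfy $\hat f=-\psi_\alpha'(\hat g)$. For $\alpha\ge1$ this is Proposition 3(a). For $\alpha<1$, the existence of $\hat g$ forces (M). For a general $\psi$ that takes the value $+\infty$, we claim this relation only under (G), (L) and (M).

## 5. Some Examples

**5.1. A coarse grid.** Take the data $-1,0,1$ and $m=\delta_{-1}+\delta_1$. The function $g(x)=1+\tau(|x|-1)$ has $\Phi(g)=1-\tau/3+2\psi(1)$, which tends to $-\infty$ as $\tau\to\infty$. Finiteness of $m$ does not ensure existence, even for $\psi(t)=e^{-t}$.

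**5.2. Two observations.** Take the data $0,1$ and $dm=dx/u$, where $u>0$, and assume (G). The constant $f=u$ is feasible, because a convex function lies below its chord. A constant $g=t$ has objective $\{ut+\psi(t)\}/u$, whose infimum over $t$ is $D(f)$. By (2), every minimizer of $ut+\psi(t)$ gives a constant solution, and there is no solution if there is no such minimizer.

If (L) fails, there is no minimizer for large $u$. If (S) fails, there is an interval of minimizers for some $u$. Thus every $\psi$ satisfying (G) but violating (L) or (S) gives a counterexample to the printed statement.

**5.3. A second solution outside $\mathcal G(X)$.** Let $\alpha=2$ and $dm=dx$ in the plane. Place 22 observations at $O=(0,0)$, eight at $B=(1,0)$, and one at each of $A_\pm=(2,\pm2)$. Put $g=6(x_1+|x_2|-1)$ and $f=\max(-g,0)=-\psi_2'(g)$.

The function $f$ vanishes outside the two triangles $OBA_\pm$. Bounding a convex $h$ by its linear interpolant on each triangle gives
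$$\int hf\,dx\le\tfrac1{32}\{22h(O)+8h(B)+h(A_+)+h(A_-)\}=\mathbb Qh,$$
with equality for $h=g$. By (2), $g$ solves $(P)$. So does the member of $\mathcal G(X)$ with the same values at the data. At $(2,0)$ these solutions equal $6$ and $18$, respectively. Uniqueness must here be understood within $\mathcal G(X)$.

**5.4. Mass lost at the mode.** Let $\alpha=-1$, so that $\psi(t)=-2\sqrt t$ for $t>0$, and let $dm=dx$. Place six observations at $0$ and one at each of $\pm1$. Put
$$\hat g(x)=(16/3)^2|x|,\qquad f(x)=-\psi'(\hat g(x))=\tfrac3{16}|x|^{-1/2}.$$
Linear interpolation on $[-1,0]$ and $[0,1]$ gives $\mathbb Qg-\int gf\,dx\ge g(0)/4$ for $g\in\mathcal K(X)$, with equality for $\hat g$. Every $g$ with finite objective has $g(0)\ge0$, so (2) shows that $\hat g$ solves $(P)$.

However, $\int f\,dx=3/4$, whereas feasible functions integrate to one. By Proposition 3, $(D)$ has no solution, so the supremum in part (b) need not be attained. Such loss of mass is known in moment problems; see Borwein and Lewis (1993).

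## 6. Conclusion

When the support of the dominating measure contains the data, one application of Young's inequality confines the heights of a Rényi estimate to a bounded set. That bound gives both existence and equality of the primal and dual values. Two cautions emerge for practice: a quadrature grid should satisfy (M), and for negative exponents one should check that the fitted function integrates to one.

## Appendix A. Proofs

*Proof of Proposition 1.* Let $\delta=1/(4n)$ and $B_j=(1-\delta)X_j+\delta H$. Since $H$ is a polytope, $B_j$ is a neighborhood of $X_j$ in $H$, so $m(B_j)>0$. The probability density
$$f_j=(1-\delta)\frac{\mathbf 1_{B_j}}{m(B_j)}+\frac{\delta}{m(H)}$$
is positive and takes at most two values. By (G), there is a $C$ such that $D(uf_j)\ge-C$ for all $j$ and $u\in\{\frac12,\frac32\}$.

Given $y$, let $y_j$ be its smallest coordinate and $y_j+r$ its largest. We have $g_y\le y_j+r$ on $H$, and by convexity $g_y\le y_j+\delta r$ on $B_j$. Therefore
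$$\int g_yf_j\,dm\le y_j+\frac r{2n},\qquad\text{while}\qquad \bar y\ge y_j+\frac rn.$$
Apply (1) with $f=uf_j$, taking $u=\frac12$ if $y_j\ge0$ and $u=\frac32$ otherwise:
$$F(y)\ \ge\ (1-u)y_j+\Big(1-\frac u2\Big)\frac rn-C\ \ge\ \frac{|y_j|}2+\frac r{4n}-C.$$
Finally, $\max_i|y_i|\le|y_j|+r$. □

*Proof of Proposition 2.* **Existence.** Suppose first that $\psi$ is lower semicontinuous. Since $F(1,\dots,1)<\infty$, Proposition 1 provides a convergent minimizing sequence $y^k\to y$. The functions $g_{y^k}$ converge uniformly to $g_y$, so the $\psi(g_{y^k})$ are bounded below by one constant. By Fatou's lemma, $y$ minimizes $F$.

Otherwise, apply this to $\bar\psi(t)=\psi(t+)$, which differs from $\psi$ only at $a$ and has the same $E$. If $\hat g$ is any solution for $\bar\psi$, comparison with $\hat g+t$ gives
$$0\le t+m\{\hat g=a\}\,\{\psi(a+t)-\psi(a+)\},\qquad t>0.$$
By (L), $m\{\hat g=a\}=0$. As $\bar\psi\le\psi$, the two problems have the same value and the same solutions. We may therefore take $\psi$ lower semicontinuous in proving uniqueness and equality of values.

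**Uniqueness.** Let $g_1,g_2$ be solutions, and let $b$ be the least minimizer of $\psi$, with $b=+\infty$ if there is none. Since $(g_1+g_2)/2$ can do no better, $\psi$ is affine between $g_1(x)$ and $g_2(x)$ for almost every $x$. By (S), $g_1=g_2$ almost everywhere on the relatively open set $U=\{\min(g_1,g_2)<b\}$. By continuity and full support, they agree everywhere on $U$. This settles the case $b=+\infty$.

Let $b<\infty$ and $g_1,g_2\in\mathcal G(X)$. Their largest common convex minorant is $h=g_y$, where $y_i=\min\{g_1(X_i),g_2(X_i)\}$. An affine function supporting $g_1$ at a point of $U$ supports $g_2$ locally, and hence globally. Thus $h=g_1=g_2$ on $U$.

Outside $U$ we have $h\ge b$. If $U$ is empty, this holds because $b$ is a common minorant. Otherwise, the convex set $\{h<b\}$ contains $U$ but, by continuity, no point of its boundary in $H$, and so equals $U$.

Consequently $\psi(h)=\psi(g_1)=\psi(g_2)$. Since $h\le g_1,g_2$, optimality forces all three functions to agree at the data. A member of $\mathcal G(X)$ is determined by its values there, so $g_1=g_2$. □

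*Proof of Proposition 3.* (a) Put $f=-\psi'(\hat g)$, a bounded function. For $h\in\mathcal K(X)$, the right derivative of $\Phi(\hat g+th)$ at $t=0$ is $\mathbb Qh-\int hf\,dm$, by dominated convergence. It is nonnegative, so $f$ is feasible. For $h=\hat g$, small negative $t$ is also admissible, so the derivative is zero. Both terms in (2) then vanish.

(b) Take $\psi$ lower semicontinuous, as above. We use a standard fact about proper, lower semicontinuous convex functions of one variable: the envelopes
$$\psi_k(t)=\inf_s\,\{\psi(t+s)+ks^2/2\},\qquad k=1,2,\dots,$$
are finite, convex and differentiable, and increase pointwise to $\psi$ (Moreau, 1965; Rockafellar and Wets, 1998, Theorems 1.25 and 2.26). Here they are also nonincreasing, and they satisfy (G) because $ut+\psi_k(t)\ge E(u)-u^2/(2k)$.

Let $F_k$ and $D_k$ be the corresponding objectives. By the existence proof, $F_k$ has a minimizer $y^k$. By (a) and $\psi_k\le\psi$, for $l\le k$,
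$$F_l(y^k)\le F_k(y^k)=\max D_k\le\sup D\le\Phi(\hat g).$$
Proposition 1, applied to $F_1$, shows that a subsequence of $y^k$ converges to some $y$. Each $F_l$ is continuous, so $F_l(y)\le\sup D$. Monotone convergence now gives $\Phi(\hat g)\le F(y)\le\sup D$.

In either case, a solution $\hat f$ of $(D)$ has $D(\hat f)=\Phi(\hat g)$. By (2), $\hat g(x)$ minimizes $\hat f(x)t+\psi(t)$ for almost every $x$. Differentiating in $t$ gives the last assertion. □

*Proof of Proposition 4.* We begin with necessity. If $m(H)=0$, constants drive $\Phi$ to $-\infty$. If $h$ violates (M) and $\psi$ is strictly decreasing, then $\Phi(g+h)<\Phi(g)$ whenever $\Phi(g)$ is finite.

For sufficiency we use a standard device, the subtraction of an asymptotic direction; see Auslender and Teboulle (2003). Say that $w$ *improves on* $y$ if $\bar w\le\bar y$ and $g_w\ge g_y$ almost everywhere. Then $F(w)\le F(y)$, whatever $\psi$ is. The vectors improving on $y$ form a closed set. A member of least Euclidean norm is *reduced*, meaning that no shorter vector improves on it.

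All the vectors $y^k$ in the last two proofs can thus be taken reduced, and Proposition 1 was used only to bound them. It suffices to show that, under (G) and (M), reduced vectors $y^k$ with $\sup_kF(y^k)<\infty$ are bounded.

If not, pass to a subsequence with $|y^k|\to\infty$ and $y^k/|y^k|\to z$, and put $h=g_z$. Apply (1) to $g_{y^k}$, with $f=u$ on $\{h<0\}$ and $f=1/u$ elsewhere. Dividing by $|y^k|$ and passing to the limit gives
$$\bar z+u\int h^-\,dm-\frac1u\int h^+\,dm\le0\qquad\text{for all }u>0.$$
Hence $h\ge0$ almost everywhere and $\bar z\le0$. Condition (M), applied to $h-\bar z$, yields $h=0$ almost everywhere and $\bar z=0$.

Put $w^k=y^k-z$. Since $y^k\cdot z\to\infty$, this vector is shorter than $y^k$ for large $k$. Call $\lambda\in\Delta$ *optimal for* $w$ if $\lambda\cdot w=g_w(\sum_i\lambda_iX_i)$. Optimality fails exactly when some $v$ satisfies
$$\sum_i v_i=0,\qquad \sum_i v_iX_i=0,\qquad v\cdot w<0,\qquad v_i\ge0\ \text{ whenever }\lambda_i=0.$$
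It therefore depends on $\lambda$ only through its support. There are finitely many supports, so along a subsequence all $w^k$ have the same optimal vectors. These are optimal for $z$ too, because $w^k/|y^k|\to z$.

For $x\in H$, choose such a $\lambda$ with $\sum_i\lambda_iX_i=x$. Then
$$g_{y^k}(x)\le\lambda\cdot w^k+\lambda\cdot z=g_{w^k}(x)+h(x).$$
As $h=0$ almost everywhere and $\bar z=0$, the shorter vector $w^k$ improves on $y^k$, a contradiction. □
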